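# A Necessary and Sufficient Condition on the Positive-Error Gain for Global Convergence of On-Policy Critic Learning with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critic networks for continuous time optimal tracking are commonly tuned by gradient descent on the Hamilton-Jacobi-Bellman (HJB) error, with a gain that depends on that error or on the size of its gradient. This paper asks which gains can find the optimal controller from arbitrary initial weights. The setting is a discounted, input-constrained problem on a compact invariant set. The critic is linear in its weights and is tuned along its own closed-loop trajectories, in phases of exponentially distributed length whose starting points cover the set. Consider continuous gains whose product with the error is bounded on bounded sets, with square-summable learning rates. We prove that a gain on positive errors can be completed to a globally convergent law for every exactly parametrized problem if and only if it is a constant divided by the error. The gain on negative errors may depend on the problem. Every other gain in this class can trap the weights at an arbitrarily suboptimal controller, even with polynomial bases of arbitrarily high degree. For the reciprocal gain, a sufficiently large weight on negative errors and a learning rate equal to a small multiple of an earlier HJB error give global exponential convergence in mean square, up to a residual proportional to the approximation error.

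## 1 Introduction

Optimal tracking for a nonlinear plant leads to an HJB equation that can seldom be solved in closed form. Adaptive dynamic programming replaces its solution by a critic neural network (NN) and adjusts the weights while the plant is running. Abu-Khalaf and Lewis [2] treated saturating actuators through a non-quadratic control cost. Vamvoudakis and Lewis [3] tuned the critic online by normalized gradient descent, and Modares and Lewis [4] extended this to discounted tracking. Dierks and Jagannathan [5] and Liu et al. [6] added a Lyapunov-based term in order to start without a stabilizing controller.

Mishra and Ghosh [1] proposed to let the gain of the gradient term grow with the HJB error, aiming at both faster learning and a smaller residual set. Their analysis concerns uniform ultimate boundedness. It leaves open whether their gain, or any other, brings the weights to the optimal ones.

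The same question is known in reinforcement learning, where the method is Baird's residual gradient algorithm [7]. For finite Markov decision processes with linear features, Lee and Yang [8] study convergence to stationary points, and obtain global convergence in the tabular case. Weighted $L_p$ residuals, which correspond to power-law gains, are considered in [9]. Mehta and Meyn [10] show that Q-learning can have two equilibria even when the basis contains the true Q-function, and they reach similar conclusions for the squared Bellman error.

Global optimality is available through a different route, the linear programming formulation [11]. It underlies convex Q-learning [12, 13] and the hinge penalty of [14]. These methods add an explicit linear objective and impose Bellman inequalities on training data.

This paper shows that the gradient law of [1, 3] joins the second route for exactly one form of the gain on positive errors. Under the assumptions of Sections 2 and 3, the contributions are as follows.

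(i) Global convergence on all exactly parametrized problems is attainable if and only if the gain on positive errors is proportional to the reciprocal of the error (Theorem 4.1). To our knowledge, no such characterization was known.

(ii) With this gain and suitable tuning, the weights converge exponentially in mean square from every initial value, up to a residual proportional to the approximation error (Theorem 4.3). No initial stabilizing controller or Lyapunov function is used. With independent restarts and a schedule that does not depend on the problem, they converge even if the basis approximates the value function poorly (Theorem 4.4).

(iii) Every other gain in the class has traps. This holds for every smooth basis that vanishes to second order at zero tracking error and whose span contains the squared tracking error (Theorem 4.5). The traps persist under the complete three-term law of [1] (Corollary 5.1).

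Several ingredients are borrowed. The limit in Theorem 4.4 solves the approximate linear program of [11]. The telescoping identity (6) is standard in dual methods such as [15], and dual objectives are related to the residual gradient in [16]. Asymmetric losses for value learning appear in [17], error-proportional steps go back to Polyak [18], and averaging is classical [21]. What is new is the necessity of the reciprocal gain, and the convergence of the closed loop in which the critic generates its own data.

Section 2 states the control problem, and Section 3 describes the critic and the existing laws. Section 4 contains the main theorems. Section 5 gives consequences and limitations, Section 6 concludes, and Section 7 collects auxiliary lemmas.

## 2 Optimal Tracking with Input Constraints

### 2.1 Problem formulation

Let the plant be $\dot x=f(x)+g(x)u$ and the reference be $\dot x_d=H(x_d)$. The augmented state $z=(x-x_d,\,x_d)$ obeys

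$$\dot z=F(z)+G(z)u,\qquad u\in U=[-u_m,u_m]^m. \tag{1}$$

For a discount $\gamma>0$, a state cost $q\ge0$ and $R=\mathrm{diag}(R_i)>0$, define

$$J(z,u)=\int_0^\infty e^{-\gamma t}\,[q(z(t))+C(u(t))]\,dt,\qquad C(u)=2u_m\sum_{i=1}^m R_i\int_0^{u_i}\tanh^{-1}\!\Big(\frac{v}{u_m}\Big)dv. \tag{2}$$

The value function is $V^*(z)=\inf_uJ(z,u)$. The nominal problem of [1] is the case $q=z^TQ_1z+d_M^2(z)$, where $d_M$ bounds a matched perturbation.

**Assumption 1.** The compact set $\Omega$ is forward invariant for (1) under every measurable input with values in $U$. The functions $F,G,q$ are Lipschitz near $\Omega$. The critic basis $\vartheta=(\vartheta_1,\dots,\vartheta_N)^T$ is $C^2$ near $\Omega$, and its components are linearly independent on $\Omega$.

The invariance requirement is relaxed in Corollary 5.2.

**Objective of learning.** The optimal feedback on $\Omega$ is to be found from closed-loop trajectories, whatever the initial critic weights.

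### 2.2 Preliminaries

The function $C$ is continuous and nonnegative on $U$. Direct minimization gives

$$\min_{u\in U}\{s^Tu+C(u)\}=-C^*(s),\qquad C^*(s)=2u_m^2\sum_{i=1}^m R_i\ln\cosh\frac{s_i}{2u_mR_i}, \tag{3}$$

with minimizer $-u_m\tanh(R^{-1}s/2u_m)$. We write $a_+=\max(a,0)$, $a_-=\max(-a,0)$ and $\Omega(y,r)=\{z\in\Omega:\|z-y\|<r\}$.

## 3 Background of Critic Learning

### 3.1 Critic NN and HJB error

For the critic $W^T\vartheta(z)$, put

$$\hat u(z,W)=-u_m\tanh\Big(\frac{R^{-1}G^T\nabla\vartheta^TW}{2u_m}\Big),\qquad \phi(z,u)=\nabla\vartheta\,(F+Gu)-\gamma\vartheta. \tag{4}$$

The HJB error is

$$\hat e(z,W)=\min_{u\in U}\{W^T\phi(z,u)+q(z)+C(u)\}. \tag{5}$$

The minimum is attained at $\hat u$. Thus $\hat e$ is concave in $W$, with gradient $\phi(z,\hat u)$.

Let $B$, $b_\vartheta$ and $S$ be positive bounds on $\|\phi\|$, $\|\vartheta\|$ and $\|F+Gu\|$ over $\Omega\times U$. They are finite because the input is constrained. In particular, $\hat e$ is $B$-Lipschitz in $W$.

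Along any trajectory, $\phi=\frac{d}{dt}\vartheta-\gamma\vartheta$. Hence, for every input,

$$\int_0^\infty e^{-\gamma t}\phi(z(t),u(t))\,dt=-\vartheta(z(0)). \tag{6}$$

It follows that $J(z,u)-W^T\vartheta(z)=\int_0^\infty e^{-\gamma t}[W^T\phi+q+C]\,dt$. The bracket is at least $\hat e$, with equality when $u=\hat u$. If $J_W$ denotes the cost of the feedback $\hat u(\cdot,W)$, then on $\Omega$

$$\frac1\gamma\min_\Omega\hat e(\cdot,W)\le V^*-W^T\vartheta\le J_W-W^T\vartheta\le\frac1\gamma\max_\Omega\hat e(\cdot,W). \tag{7}$$

**Assumption 2.** There are ideal weights $W^*$ with $|\hat e(z,W^*)|\le\varepsilon$ on $\Omega$.

Under this assumption, (7) yields

$$|V^*-W^{*T}\vartheta|\le\frac\varepsilon\gamma,\qquad 0\le J_W-V^*\le\frac2\gamma\big(B\|W-W^*\|+\varepsilon\big). \tag{8}$$

The problem is called *exact* if $\varepsilon=0$. In that case $V^*=W^{*T}\vartheta$, the vector $W^*$ is unique, and $\hat u(\cdot,W^*)$ is optimal.

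### 3.2 Existing update laws

From now on, $\hat e$ and $\phi$ without arguments are evaluated at the current state, weights $\hat W$ and control $\hat u$. The normalized gradient law is $\dot{\hat W}=-\alpha\hat e\phi/(1+\|\phi\|^2)^2$. The law of [1] has the form

$$\dot{\hat W}=\alpha\Big[-\frac{g_1\hat e\,\phi}{(1+\|\phi\|^2)^2}+T_1+g_1(T_2-K_2)\hat W\Big],\qquad g_1=|\hat e|^{k_2}+l, \tag{9}$$

with $k_2,l>0$ and $K_2$ positive definite. The vector $T_1$ is the switched stabilizing term, and $T_2$ is a matrix. We need only the bounds $\|T_1\|\le c\|G\|^2$ and $\|T_2\|\le c\|\phi\|(1+\|G\|)$, which follow from their formulas in [1]. Here $c$ depends only on $\Omega$, $\vartheta$ and the design constants.

Both gradient terms belong to the family

$$\dot{\hat W}=-\alpha\,\psi(\hat e,\|\phi\|)\,\phi. \tag{10}$$

The *variable gain* is $\psi/\hat e$. The right-hand side of (10) is taken to be zero when $\phi=0$.

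### 3.3 Learning phases and excitation

Learning takes place in phases $j=0,1,\dots$. Let $\mathcal F_j$ describe the history up to the end of phase $j-1$, and let $\mathbb E_j$ be the conditional expectation given $\mathcal F_j$. Let $W_j$ be the weights at that time, with $W_0$ deterministic.

A reset or a probing input first brings the state to a point $z_j\in\Omega$, with the weights frozen. During phase $j$, the plant is driven by $\hat u(z,\hat W)$, and $\hat W$ evolves continuously under the update law with an $\mathcal F_j$-measurable rate $\alpha_j\ge0$. The phase is ended by an independent exponential clock $\tau_j$ of mean $1/\gamma$.

**Assumption 3.** There is a function $p:(0,\infty)\to(0,1]$ such that the conditional law $\nu_j$ of $z_j$ given $\mathcal F_j$ satisfies

$$\nu_j(\Omega(y,r))\ge p(r)\qquad\text{for all } j,\ y\in\Omega,\ r>0. \tag{11}$$

We speak of *independent restarts* if $\nu_j=\nu$ is a fixed law with support $\Omega$. Then (11) holds by compactness. If the system is approximately controllable on $\Omega$, random probing gives (11) along a single trajectory with no resets (Lemma 7.3).

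## 4 Globally Convergent Variable Gains

### 4.1 Update law and main theorem

For $\kappa>1$, the *reciprocal gain law* is

$$\dot{\hat W}=-\alpha_j(1-\kappa\chi)\,\phi,\qquad \chi=\begin{cases}0,&\hat e>0,\\ 1,&\hat e<0,\end{cases} \tag{12}$$

with $\chi\in[0,1]$ when $\hat e=0$. Its gain is $1/\hat e$ on positive errors and $(\kappa-1)/|\hat e|$ on negative errors.

The closed loop is an upper semicontinuous differential inclusion with convex compact values and bounded velocities, so solutions exist for all time [19]. The results below hold for any measurable choice of solution made independently of the clock.

Let $\Psi$ be the set of continuous functions $\psi_+:(0,\infty)^2\to(0,\infty)$ that are bounded on bounded sets. It contains the restrictions to $\hat e>0$ of the functions $\psi$ of Section 3.2.

**Theorem 4.1.** *For $\psi_+\in\Psi$, the following are equivalent.*

*(a) For every exact problem satisfying Assumption 1, with independent restarts, there are an extension $\psi$ of $\psi_+$ to $\hat e\le0$ (possibly interval-valued at $\hat e=0$) and deterministic rates with $\sum\alpha_j^2<\infty$, such that under (10) $W_j\to W^*$ almost surely for every $W_0$.*

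*(b) The function $\psi_+$ is constant. That is, the gain on positive errors is $c/\hat e$, with no normalization by $\|\phi\|$.*

Sufficiency is proved in Section 4.2 and necessity in Section 4.3.

### 4.2 Proof of convergence of the reciprocal gain law

We use the Robbins–Siegmund theorem [20] in the following form. If nonnegative adapted sequences satisfy $\mathbb E_jX_{j+1}\le X_j-Y_j+Z_j$ and $\sum Z_j<\infty$ almost surely, then almost surely $X_j$ converges and $\sum Y_j<\infty$.

We also use the fact that, for the projection $\Pi$ onto a closed convex set $\mathcal C$,

$$\mathrm{dist}(W+\Delta,\mathcal C)^2\le\mathrm{dist}(W,\mathcal C)^2+2(W-\Pi W)^T\Delta+\|\Delta\|^2. \tag{13}$$

Write $\Delta_j=W_{j+1}-W_j$ and $M=2\kappa^2B^2/\gamma^2$.

**Lemma 4.2.** *Let Assumptions 1 and 3 hold, and let $W^\circ$ be $\mathcal F_j$-measurable with $\hat e(\cdot,W^\circ)\ge-\varepsilon$ on $\Omega$, where $\varepsilon\ge0$. Under (12),*

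$$\mathbb E_j\|\Delta_j\|^2\le M\alpha_j^2,\qquad \mathbb E_j(W_j-W^\circ)^T\Delta_j\le\alpha_j\Big(D_j+\frac{\kappa\varepsilon}{\gamma}\Big)+M\alpha_j^2, \tag{14}$$

*where*

$$D_j=\int(W_j-W^\circ)^T\vartheta\,d\nu_j-\kappa I_j,\qquad I_j\ge0. \tag{15}$$

*If $\hat e(\cdot,W_j)\le-a$ on $\Omega(y,2r)$ for some $y\in\Omega$, then*

$$I_j\ge a\,\pi(r),\qquad \pi(r)=p(r)\,\frac{1-e^{-\gamma r/S}}{\gamma}\in(0,1/\gamma]. \tag{16}$$

*Proof.* Measure time from the start of the phase, and continue the solution $(z(t),\hat W(t))$ beyond $\tau_j$. Since $|1-\kappa\chi|\le\kappa$, we have $\|\hat W(t)-W_j\|\le\alpha_j\kappa Bt$. Together with $\mathbb E\tau_j^2=2/\gamma^2$, this gives the first bound in (14).

Averaging over the clock alone and using (6),

$$\mathbb E_{\tau_j}\Delta_j=-\alpha_j\int_0^\infty e^{-\gamma t}(1-\kappa\chi)\phi\,dt=\alpha_j\vartheta(z_j)+\alpha_j\kappa\int_0^\infty e^{-\gamma t}\chi\,\phi\,dt. \tag{17}$$

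By (5), $\hat W^T\phi+q+C(\hat u)=\hat e$ and $W^{\circ T}\phi+q+C(\hat u)\ge-\varepsilon$. Hence $(\hat W-W^\circ)^T\phi\le\hat e+\varepsilon$. Also $\chi\hat e=-\hat e_-$. Replacing $\hat W(t)$ by $W_j$ changes each of $\hat W^T\phi$ and $\hat e_-$ by at most $\alpha_j\kappa B^2t$. Therefore

$$\chi\,(W_j-W^\circ)^T\phi\le-\hat e_-(z(t),W_j)+\varepsilon+2\alpha_j\kappa B^2t.$$

Substitution in (17) proves the second bound in (14), with

$$I_j=\mathbb E_j\int_0^\infty e^{-\gamma t}\,\hat e_-(z(t),W_j)\,dt.$$

With conditional probability at least $p(r)$, the phase starts in $\Omega(y,r)$. The state then stays in $\Omega(y,2r)$ until time $r/S$, whatever the weights. This proves (16). ∎

**Theorem 4.3.** *Let Assumptions 1–3 hold. There is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$ and every $W_0$, the law (12) has the following properties.*

*(i) If $\varepsilon=0$ and the rates are deterministic with $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$, then $W_j\to W^*$ almost surely.*

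*(ii) There are $\beta_0,\mu,c>0$ such that, for $0<\beta\le\beta_0$, the rates $\alpha_0=0$, $\alpha_{j+1}=\beta|\hat e(z_j,W_j)|$ give*

$$\mathbb E\|W_j-W^*\|^2\le2(1-\mu\beta)^j\|W_0-W^*\|^2+c\,\varepsilon^2. \tag{18}$$

*The constants depend on the problem data, the basis, $p$ and a bound on $\|W^*\|$, and $\beta_0,c$ also depend on $\kappa$. They do not depend on $W_0$, $\varepsilon$ or $\beta$.*

*Proof.* Put $\tilde W_j=W_j-W^*$ and $\rho_j=\|\tilde W_j\|$. Take $\sigma$ from Lemma 7.1 and $r_1$ from Lemma 7.2, and set

$$\kappa_0=\frac{2(b_\vartheta+\sigma)}{\gamma\sigma\,\pi(r_1)}.$$

Apply Lemma 4.2 with $W^\circ=W^*$. By Lemma 7.1, one of two cases occurs.

**Case (a):** $\int\tilde W_j^T\vartheta\,d\nu_j\le-\sigma\rho_j$. Then $D_j\le-\sigma\rho_j$, since $I_j\ge0$.

**Case (b):** $\max_\Omega\tilde W_j^T\vartheta\ge\sigma\rho_j$. Lemma 7.2 and (16) give $I_j\ge\pi(r_1)(\gamma\sigma\rho_j/2-3\varepsilon)$. Hence

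$$D_j\le b_\vartheta\rho_j-\kappa I_j\le-\sigma\rho_j+3\kappa\varepsilon/\gamma.$$

With $\bar\varepsilon=4\kappa\varepsilon/\gamma$, both cases lead through (14) to

$$\mathbb E_j\rho_{j+1}^2\le\rho_j^2-2\sigma\alpha_j\rho_j+2\bar\varepsilon\alpha_j+3M\alpha_j^2. \tag{19}$$

In the setting of (i), the Robbins–Siegmund theorem shows that $\rho_j$ converges and $\sum\alpha_j\rho_j<\infty$. Since $\sum\alpha_j=\infty$, the limit is zero.

For (ii), note that $\alpha_{j+1}\le\beta(B\rho_j+\varepsilon)$, so all second moments are finite by induction. Lemma 7.1 gives $\max_\Omega|\tilde W_j^T\vartheta|\ge\sigma\rho_j$. Thus Lemma 7.2 applies with one of the two signs, and (11) gives

$$\mathbb E_j\alpha_{j+1}\ge\beta\big(p(r_1)\gamma\sigma\rho_j/2-3\varepsilon\big).$$

Set $\mu=p(r_1)\gamma\sigma^2/2$ and $\Lambda=2\sigma^2+2(3+\sigma)M$. Consider the Lyapunov candidate

$$X_j=\rho_j^2-2\sigma\alpha_j\rho_j+2\bar\varepsilon\alpha_j+\Lambda\alpha_j^2.$$

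Young's inequality shows that $\tfrac12\rho_j^2\le X_j\le\rho_j^2+(\Lambda+1)\alpha_j^2+\bar\varepsilon^2$.

Since $\rho_{j+1}\ge\rho_j-\|\Delta_j\|$, we have $-2\alpha_{j+1}\rho_{j+1}\le-2\alpha_{j+1}\rho_j+\alpha_{j+1}^2+\|\Delta_j\|^2$. Combining this with (14), (19) and the two bounds on $\alpha_{j+1}$,

$$\begin{aligned}\mathbb E_jX_{j+1}\le{}&X_j-\tfrac12\Lambda\alpha_j^2-2\mu\beta\rho_j^2+6\sigma\beta\varepsilon\rho_j\\&+2\bar\varepsilon\beta(B\rho_j+\varepsilon)+2(\Lambda+\sigma)\beta^2(B^2\rho_j^2+\varepsilon^2).\end{aligned}$$

Choose $\beta_0\le1$ with $4(\Lambda+\sigma)B^2\beta_0\le\mu$ and $2\mu\beta_0(\Lambda+1)\le\Lambda$. The terms linear in $\rho_j$ are at most $\mu\beta\rho_j^2/2$ plus a constant times $\beta\varepsilon^2$. Consequently,

$$\mathbb E_jX_{j+1}\le X_j-\mu\beta\big[\rho_j^2+(\Lambda+1)\alpha_j^2\big]+c_1\beta\varepsilon^2\le(1-\mu\beta)X_j+c_2\beta\varepsilon^2.$$

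Iterating from $X_0=\rho_0^2$ proves (18) with $c=2c_2/\mu$. ∎

**Remark 1.** By (8) and (18), the expected excess cost of the learned controller is bounded, uniformly on $\Omega$, by an exponentially decaying term plus $O(\varepsilon)$. This is the combination of speed and accuracy sought in [1]. The size of the error enters only through a factor that is constant during a phase, so that (6) still applies. If $\dot z$ is measured, the law does not use the drift $F$.

The next result drops Assumption 2. Let

$$\mathcal S=\{W:\hat e(\cdot,W)\ge0\text{ on }\Omega\}.$$

For a restart law $\nu$, let $\mathcal W$ be the set of minimizers of $\|V^*-W^T\vartheta\|_{L^1(\nu)}$ over $\mathcal S$. For an exact problem, $\mathcal W=\{W^*\}$.

**Theorem 4.4.** *Let Assumption 1 hold, with independent restarts. Use (12) with $\kappa=\kappa_j>1$ in phase $j$, where the deterministic sequences satisfy $\kappa_j\to\infty$, $\sum\alpha_j=\infty$ and $\sum\alpha_j^2\kappa_j^2<\infty$. Then $\mathcal W$ is nonempty, compact and convex, and $\mathrm{dist}(W_j,\mathcal W)\to0$ almost surely for every $W_0$.*

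*Proof.* The set $\mathcal S$ is closed and convex, and it contains $0$ because $\hat e(\cdot,0)=q$. Put $\bar\vartheta=\int\vartheta\,d\nu$. By (7), for $W\in\mathcal S$,

$$\|V^*-W^T\vartheta\|_{L^1(\nu)}=\int V^*d\nu-\bar\vartheta^TW.$$

The left side is convex and tends to infinity with $\|W\|$, by linear independence. Hence $\mathcal W$ is nonempty, compact and convex. It consists of the points of $\mathcal S$ at which $\bar\vartheta^TW$ takes its largest value $v^*$.

Fix $\delta>0$. The continuous function

$$\max\Big\{v^*-\bar\vartheta^TW',\ -\min_\Omega\hat e(\cdot,W')\Big\}$$

is positive on the compact set $\{W':\mathrm{dist}(W',\mathcal W)=\delta\}$. Let $2a>0$ be its minimum there. The functions $\hat e(\cdot,W')$ are uniformly Lipschitz for such $W'$. Choose $r>0$ so that they vary by at most $a$ over distances up to $2r$.

Suppose $\mathrm{dist}(W_j,\mathcal W)=t\delta$ with $t\ge1$. Let $W^\circ$ be the projection of $W_j$ onto $\mathcal W$. The point $W'=W^\circ+(W_j-W^\circ)/t$ is at distance $\delta$ from $\mathcal W$, so there are two cases.

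**Case (a):** $v^*-\bar\vartheta^TW'\ge2a$. Then $D_j\le-2ta\le-a$.

**Case (b):** $\hat e(\cdot,W')\le-a$ on some $\Omega(y,2r)$. Concavity and $\hat e(\cdot,W^\circ)\ge0$ imply $\hat e(\cdot,W_j)\le-ta$ on that set. By (16), $D_j\le t(b_\vartheta\delta-\kappa_ja\pi(r))$. This is at most $-a$ for all $j$ beyond a deterministic index.

Let $\mathcal C$ be the closed $\delta$-neighbourhood of $\mathcal W$, and put $\Phi_j=\mathrm{dist}(W_j,\mathcal C)^2$. Then $W_j-\Pi W_j=\lambda_j(W_j-W^\circ)$ with $\lambda_j=\sqrt{\Phi_j}/(\delta+\sqrt{\Phi_j})$. For large $j$, (13) and (14) give

$$\mathbb E_j\Phi_{j+1}\le\Phi_j-2a\alpha_j\lambda_j+6B^2\gamma^{-2}\alpha_j^2\kappa_j^2.$$

Thus $\Phi_j$ converges and $\sum\alpha_j\lambda_j<\infty$ almost surely, which forces $\Phi_j\to0$. Letting $\delta\to0$ along a sequence completes the proof. ∎

**Remark 2.** The schedule $\alpha_j=1/(j+1)$, $\kappa_j=(j+2)^{1/4}$ meets these conditions for every problem. The value function need not be differentiable.

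### 4.3 Proof that every other gain can be trapped

Consider single-input plants with $R=1$ and state $x=(\xi,y)\in\mathbb R^{n_1}\times\mathbb R^2$, $n_1\ge1$:

$$\dot\xi=[a(x)+b(x)u]\,\xi,\qquad \dot y=\omega\,(-y_2,\,y_1)^T. \tag{20}$$

The reference is $x_d=(0,y_d)$, where $y_d$ obeys the same equation as $y$. Let $\Omega$ be the set where $\|\xi\|\le1$ and $y=y_d=(\cos\theta,\sin\theta)$. We use the coordinates $z=(\xi,\theta)$, so that $\xi$ is the tracking error.

To cover the additional terms in (9), we allow a perturbed law

$$\dot{\hat W}=\alpha_j\big[-\psi(\hat e,\|\phi\|)\,\phi+d(t)\big], \tag{21}$$

where $d$ does not anticipate the clock.

**Theorem 4.5.** *Let $\psi_+\in\Psi$ be nonconstant, and let $u_m>0$ and $\mathcal M>1$. Let $\vartheta$ be any smooth, linearly independent basis on $\Omega$ whose span contains $\|\xi\|^2$, with $\vartheta=0$ and $\nabla_\xi\vartheta=0$ at $\xi=0$. Let the restarts be independent, with any law $\nu$ that has a density in $(\xi,\theta)$ and support $\Omega$.*

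*Then there are smooth functions $a,b,q$ and constants $\gamma,\omega,\varrho_0,d_0>0$ with the following properties.*

*(i) Assumption 1 holds, the problem is exact, and $V^*$ is a positive multiple of $\|\xi\|^2$.*

*(ii) Whenever $\|W\|\le3\varrho_0$, we have $\hat e(z,W)>0$ for $\xi\ne0$, and $\int J_W\,d\nu\ge\mathcal M\max_\Omega V^*$.*

*(iii) Let $\psi$ be any extension of $\psi_+$. Suppose that $\|d\|\le\bar d$ and $\hat W^Td\le d_0$ while $\|\hat W\|\le3\varrho_0$. There is a constant $c$, depending on the problem and on $\bar d$, such that for $\|W_0\|<\varrho_0$ and all deterministic rates, (21) satisfies*

$$\mathbb P\big(\|\hat W\|\text{ ever reaches }3\varrho_0\big)\le c\sum_j\alpha_j^2.$$

*This probability is less than one for every square-summable sequence of rates.*

The idea is that a small outward motion of the state followed by a return contributes almost nothing to $\int\phi\,dt$. It does contribute to $\int\psi\phi\,dt$ if $\psi$ differs on the two legs. We distribute such motions so that they restore the weights toward zero in all $N$ directions.

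*Proof.* **Step 1: five modes with a common value function.** Let $\mathcal D=\xi\cdot\nabla_\xi$ and $h=\mathcal D\vartheta$. If $w^Th\equiv0$, then $w^T\vartheta$ is constant along rays and hence zero, so $w=0$. Since $\|\xi\|^2$ is in the span, $h\ne0$ for $\xi\ne0$. Put $\hat h=h/\|h\|$ there.

Consider the shells $\{r'\le\|\xi\|\le1-r'\}$. The subspaces of those $w$ for which $w^Th$ vanishes on the shell decrease to $\{0\}$ as $r'\to0$. By finite dimension, the components of $h$ are linearly independent on one such shell. Choose a smooth $\zeta:\Omega\to[0,1]$ that equals one on this shell and is supported in the interior of a larger compact shell $K\subset\{0<\|\xi\|<1\}$.

For $\delta>0$, we use triples of functions $(a,b,q^\circ)$ that satisfy

$$q^\circ+\delta\|\xi\|^2a=C^*(\delta\|\xi\|^2b). \tag{22}$$

Given such a triple, take the state cost $q=q^\circ+\gamma\delta\|\xi\|^2/2$. By (3), the critic $\delta\|\xi\|^2/2$ then has zero HJB error, for every $\gamma$ and $\omega$.

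Mode $0$ is defined on all of $\Omega$ by $a_0=0$ and $b_0=1-\|\xi\|^2$, with $q_0^\circ$ given by (22).

Since $\psi_+$ is nonconstant, we can choose two points with $\Delta_\psi=\psi_+(e_1,s_1)-\psi_+(e_2,s_2)>0$. Define four more modes on $K$ by

$$a_1=-a_2=\frac{s_1}{\|h\|},\quad q_1^\circ=q_2^\circ=e_1,\qquad a_3=-a_4=\frac{s_2}{\|h\|},\quad q_3^\circ=q_4^\circ=e_2.$$

Fix $\delta$ so small that $\delta|a_i|\le q_i^\circ/2$ on $K$ and $C^*(\delta)<q_i^\circ/2$ for $i\ge1$. The map $C^*$ is an increasing diffeomorphism of $(0,\infty)$, so (22) defines smooth functions $b_i>1$.

A *mixture* is a triple that equals mode $0$ outside $K$ and has the following form on $K$: the pair $(a,q^\circ)$ is a pointwise convex combination of the five modes, and $b>0$ is given by (22). Mixtures are uniformly bounded. They satisfy $q^\circ\ge q_{\min}$ on $K$ for one constant $q_{\min}>0$.

**Step 2: time fractions.** Let $r=\ln\|\xi\|$, so that $\mathcal Dr=1$, and let $c_0=[8(1/s_1+1/s_2)]^{-1}$. For a large integer $k$, put

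$$\ell=c_0\zeta\,(3-\cos kr),\qquad \eta=c_0\zeta\,(\sin kr-v_k^T\hat h). \tag{23}$$

The vector $v_k$ is chosen so that $\int\eta\hat h\,d\nu=0$. This is possible because $\int\zeta\hat h\hat h^Td\nu$ is positive definite. Since $\nu$ has a density, the Riemann–Lebesgue lemma gives $v_k\to0$. Thus $|\eta|\le\ell$ for large $k$.

Assign to the modes the time fractions

$$\lambda_1=\frac{\ell+\eta}{s_1},\quad\lambda_2=\frac{\ell-\eta}{s_1},\quad\lambda_3=\frac{\ell-\eta}{s_2},\quad\lambda_4=\frac{\ell+\eta}{s_2},\quad\lambda_0=1-\sum_{i=1}^4\lambda_i.$$

They are smooth and nonnegative, and they satisfy

$$\sum_{i=0}^4\lambda_ia_i=0,\qquad\sum_{i=1}^4\lambda_i\,\psi_+(q_i^\circ,\|a_ih\|)\,a_ih=2\Delta_\psi\,\eta\hat h. \tag{24}$$

Let $A=\frac12\sum_{i=0}^4\lambda_ib_i^2$. On $K$ we can write $A=A_0+A_1\ell+A_2\eta$, with smooth coefficients independent of $k$. Moreover $A_1>0$, because $b_i>1\ge b_0$ for $i\ge1$.

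Consider the quadratic form

$$Q(w)=\int A\,(w^Th)\,\mathcal D(\eta\,w^T\hat h)\,d\nu.$$

Uniformly in $k$, we have $\mathcal D(\eta\,w^T\hat h)=kc_0\zeta\cos(kr)\,w^T\hat h+O(\|w\|)$. In the product $A\cos kr$, the only term with nonzero mean over a period is $-c_0A_1\zeta\cos^2kr$. The Riemann–Lebesgue lemma therefore gives

$$\frac{Q(w)}k\longrightarrow-\frac{c_0^2}{2}\int A_1\zeta^2\,\frac{(w^Th)^2}{\|h\|}\,d\nu.$$

The limit is a negative definite form on $\mathbb R^N$. Fix $k$ so large that $Q$ is negative definite.

**Step 3: a limiting model.** For $w\in\mathbb R^N$, let $z_s$ solve

$$\frac{d\xi}{ds}=-A\,(w^Th)\,\xi,\qquad\frac{d\theta}{ds}=0,$$

with initial law $\nu$. This flow preserves $\Omega$, since $A=0$ at $\|\xi\|=1$. Define

$$\mathcal B_0(w)=-2\Delta_\psi\,\mathbb E\int_0^\infty e^{-s}(\eta\hat h)(z_s)\,ds,\qquad\mathcal Z_0(w)=\mathbb E\int_0^\infty e^{-s}\zeta(z_s)\,ds.$$

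Integrate by parts in $s$. The boundary term vanishes because $\int\eta\hat h\,d\nu=0$. The state moves by $O(s\|w\|)$ in time $s$, so

$$w^T\mathcal B_0(w)=2\Delta_\psi\,\mathbb E\int_0^\infty e^{-s}\big[A\,(w^Th)\,\mathcal D(\eta\,w^T\hat h)\big](z_s)\,ds=2\Delta_\psi Q(w)+O(\|w\|^3).$$

Put $\zeta_0=\frac12\int\zeta\,d\nu>0$. We can now fix $\varrho>0$ such that

$$w^T\mathcal B_0(w)<0\ \text{ for }\varrho\le\|w\|\le2\varrho,\qquad\mathcal Z_0(w)>\zeta_0\ \text{ for }\|w\|\le3\varrho. \tag{25}$$

**Step 4: choice of the discount.** Take $\omega=\gamma^2$ and $W=\gamma w$ with $\|w\|\le3\varrho$. For any mixture,

$$\begin{aligned}\hat u&=-u_m\tanh(b\,W^Th/2u_m),\\ \phi&=(a+b\hat u)h+\gamma^2\partial_\theta\vartheta-\gamma\vartheta,\\ \hat e&=q^\circ+\tfrac12\gamma\delta\|\xi\|^2+W^T(ah+\gamma^2\partial_\theta\vartheta-\gamma\vartheta)-C^*(b\,W^Th).\end{aligned} \tag{26}$$

On $K$ this gives $\hat e\ge q_{\min}-O(\gamma)$. Outside $K$ we have $a=0$. Since $\vartheta$, $\partial_\theta\vartheta$ and $h$ are $O(\|\xi\|^2)$, and $C^*(s)\le s^2/4$, it follows that $\hat e\ge(\gamma\delta/2-O(\gamma^2))\|\xi\|^2$ there.

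Thus, for small $\gamma$ and all mixtures, $\hat e>0$ whenever $\xi\ne0$. At $\xi=0$ we have $\phi=0$. Consequently, $\psi\phi$ depends only on $\psi_+$ and is uniformly bounded. It is also continuous in $z$, $W$ and the values of the mixture. At points where $\phi=0$, this follows from the boundedness of $\psi_+$.

With the weights frozen at $W$ and initial law $\nu$, define

$$\mathcal B(W)=-\gamma\,\mathbb E\int_0^\infty e^{-\gamma t}\psi\phi\,dt,\qquad\mathcal Z(W)=\gamma\,\mathbb E\int_0^\infty e^{-\gamma t}\zeta(z(t))\,dt. \tag{27}$$

We first evaluate these for the *relaxed plant*. By this we mean that the closed-loop vector field and the integrand $\psi\phi$ are each averaged over the five modes with weights $\lambda_i$.

By (24) and (26), the relaxed dynamics in the time $s=\gamma t$ are

$$\frac{d\xi}{ds}=-A\,(w^Th)\,\xi+O(\gamma^2),\qquad\frac{d\theta}{ds}=\gamma.$$

The relaxed integrand converges uniformly to $2\Delta_\psi\eta\hat h$ as $\gamma\to0$. Indeed, $\phi=O(\gamma)$ in mode $0$, while $(\hat e,\phi)\to(q_i^\circ,a_ih)$ uniformly on $K$ in the other modes.

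By Lemma 7.4(a), $\mathcal B(\gamma w)\to\mathcal B_0(w)$ and $\mathcal Z(\gamma w)\to\mathcal Z_0(w)$ uniformly in $w$. Fix $\gamma$ so small that $q_{\min}\zeta_0/\gamma\ge\mathcal M\delta/2$ and, with $\varrho_0=\gamma\varrho$,

$$\max_{\varrho_0\le\|W\|\le2\varrho_0}W^T\mathcal B(W)<0,\qquad\min_{\|W\|\le3\varrho_0}\mathcal Z(W)>\zeta_0. \tag{28}$$

**Step 5: a smooth plant.** Let $\Theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $P_0=0$ and $P_i=\lambda_1+\dots+\lambda_i$. For $\iota>0$, $\varphi\in[0,1]$ and $1\le i\le4$, set

$$\chi_i(z,\varphi)=\Theta\Big(\frac{\varphi-P_{i-1}(z)}\iota\Big)\,\Theta\Big(\frac{P_i(z)-\varphi}\iota\Big),\qquad\chi_0=1-\sum_{i=1}^4\chi_i.$$

These functions are nonnegative and extend smoothly with period one in $\varphi$. For $i\ge1$, they vanish outside the support of $\zeta$. Form the mixture with coefficients $\chi_i$.

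For each $z$, outside a set of phases $\varphi$ of measure at most $8\iota$, this mixture equals mode $i$ on $(P_{i-1},P_i)$ and mode $0$ elsewhere. Hence the $\varphi$-averages of its closed-loop field and of $\psi\phi$ differ from the relaxed ones by $O(\iota)$. By Lemma 7.4(a), we can fix $\iota$ so that (28) holds for these averages.

Finally, substitute $\varphi=\mathcal N\theta/2\pi$ for an integer $\mathcal N$. This gives smooth functions $a,b,q$ on $\Omega$, which we extend smoothly beyond it. The phase $\varphi$ advances at the constant speed $\mathcal N\omega/2\pi$. By Lemma 7.4(b), (28) holds for this plant when $\mathcal N$ is large. Fix such an $\mathcal N$.

Since $a=b=0$ at $\|\xi\|=1$, the set $\Omega$ is invariant under all inputs. Equations (22) and (7) give $V^*=\delta\|\xi\|^2/2$, which proves (i). Since $q\ge q_{\min}\zeta$, for $\|W\|\le3\varrho_0$ we have

$$\int J_W\,d\nu\ge\frac{q_{\min}\mathcal Z(W)}\gamma\ge\frac{\mathcal M\delta}2=\mathcal M\max_\Omega V^*.$$

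Together with the positivity established in Step 4, this proves (ii).

**Step 6: the learning process.** Let $-2d_0$ be the maximum in (28) for the plant just constructed. Freeze the weights permanently if their norm reaches $3\varrho_0$. This does not change the probability in (iii). We then have $\|\dot{\hat W}\|\le\alpha_jB_1$ for a constant $B_1$, and so $\mathbb E_j\|\Delta_j\|^2\le2B_1^2\alpha_j^2/\gamma^2$.

Let $\|W_j\|\le2\varrho_0$. Freezing cannot occur before time $\varrho_0/(\alpha_jB_1)$ in the phase. Until it occurs, $W_j^Td(t)\le d_0+\alpha_jB_1\bar d\,t$. By Gronwall's inequality, on each bounded time interval the state is within $O(\alpha_j)$ of the trajectory with weights fixed at $W_j$. Uniform continuity and boundedness of $\psi\phi$ now give

$$W_j^T\,\mathbb E_j\Delta_j\le\frac{\alpha_j}\gamma\big[W_j^T\mathcal B(W_j)+d_0+o(1)\big],$$

where $o(1)\to0$ as $\alpha_j\to0$, uniformly in $W_j$. Hence there is $\bar\alpha>0$ such that $W_j^T\mathbb E_j\Delta_j\le0$ whenever $\alpha_j\le\bar\alpha$ and $\varrho_0\le\|W_j\|\le2\varrho_0$.

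Suppose all $\alpha_j\le\bar\alpha$. Let $T$ be the first index with $\|W_T\|>2\varrho_0$, and put $\Phi(W)=(\|W\|-\varrho_0)_+^2$. Applying (13) to the ball of radius $\varrho_0$ and summing,

$$\varrho_0^2\,\mathbb P(T\le j)\le\mathbb E\,\Phi(W_{\min(j,T)})\le\frac{2B_1^2}{\gamma^2}\sum_i\alpha_i^2.$$

Reaching the norm $3\varrho_0$ implies $T<\infty$, so the bound in (iii) follows. If we also take $c\ge\bar\alpha^{-2}$, the bound is trivially true when some $\alpha_j>\bar\alpha$.

For an arbitrary square-summable sequence, choose $j_0$ with $c\sum_{j\ge j_0}\alpha_j^2<1$. The event $B_1\sum_{j<j_0}\alpha_j\tau_j<\varrho_0-\|W_0\|$ has positive probability. On it, the weights stay in the open ball of radius $\varrho_0$ until phase $j_0$. Applying the bound from that phase onward proves the last assertion. ∎

*Proof of Theorem 4.1.* If $\psi_+$ is constant, absorb the constant into the rates and apply Theorem 4.3(i).

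If $\psi_+$ is not constant, take the problem of Theorem 4.5 with $d=0$ and $W_0=0$. By part (ii) of that theorem, $\|W^*\|>3\varrho_0$. By part (iii), for every extension and every square-summable sequence, the weights stay in the ball of radius $3\varrho_0$ with positive probability. Thus (a) fails. ∎

## 5 Further Results and Discussion

### 5.1 The laws in the literature

The normalized gradient law has $\psi_+(e,s)=e/(1+s^2)^2$, so Theorem 4.5 applies to it directly. It also applies to $\psi_+=e^k$ for every $k>0$, and to the normalized sign law $\psi_+=1/(1+s^2)$. The additional terms of [1] do not remove the traps.

**Corollary 5.1.** *Fix the design constants in (9), and let $\vartheta$, $\nu$, $u_m$ and $\mathcal M$ be as in Theorem 4.5. There are a smooth exact problem and a radius $\varrho_0$ for which conclusions (i)–(iii) of that theorem hold with (9) in place of (21).*

*Proof.* Apply Theorem 4.5 to $\psi_+(e,s)=(e^{k_2}+l)e$. Multiply the resulting $F$, $G$ and $\gamma$ by a small $\varsigma>0$, keeping $q$ fixed.

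In the variables $t'=\varsigma t$ and $W'=\varsigma\hat W$, the trajectories, clocks, controls, HJB errors and cost ratios are those of the unscaled problem. The regressor is $\phi=\varsigma\phi'$, where $\phi'$ is the unscaled one. For $\|W'\|\le3\varrho_0$, the bounds on $T_1$ and $T_2$ turn (9) into

$$\frac{dW'}{dt'}=\varsigma\alpha_j\big[-g_1\hat e\,\phi'+d\big],\qquad d=O(\varsigma)+\varsigma^{-2}g_1\big(O(\varsigma)-K_2\big)W'.$$

Since $K_2$ is positive definite, $W'^Td\le d_0$ for small $\varsigma$. For such a fixed $\varsigma$, the term $d$ is bounded. Theorem 4.5 now applies to $W'$. ∎

This does not contradict ultimate boundedness, since the trapped weights are bounded. We also do not claim that these plants satisfy every assumption of [1]. The corollary shows that an exact basis and restarts covering the whole state set do not make (9) learn the optimal controller.

### 5.2 Plants that can leave the operating region

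**Corollary 5.2.** *In Assumption 1, replace invariance by the following: $\Omega$ is the closure of its interior, $\hat e(\cdot,W^*)=0$ on $\Omega$, and $\Omega$ is forward invariant under the feedback $\hat u(\cdot,W^*)$. Let Assumption 3 hold. If the state exits $\Omega$ at a time $T<\tau_j$, end the phase and add $\alpha_j\vartheta(z(T))$ to the weights. Then Theorem 4.3(i) remains true.*

*Proof.* The added increment has mean $\alpha_je^{-\gamma T}\vartheta(z(T))$ over the clock. This cancels the boundary term in $-\alpha_j\int_0^Te^{-\gamma t}\phi\,dt$. Hence the last expression in (17) remains valid with the integral stopped at $T$, and (14) holds with a larger $M$.

Given $r$, cover $\Omega$ by finitely many open balls of radius $r$ with centres $y_i$ in the interior of $\Omega$. Choose $r'\le r/2$ so that the balls of radius $2r'$ about the $y_i$ lie in $\Omega$. Every $\Omega(y,2r)$ contains one of these smaller balls. Thus (16) holds with $\pi(r')$ in place of $\pi(r)$.

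Finally, applying (6) along the optimal closed loop gives the first inequality of (7), with $V^*=W^{*T}\vartheta$. This is the only part of (7) used in Lemma 7.2 for the sign $+1$, and the proof of Theorem 4.3(i) uses only that sign. ∎

### 5.3 Scope of the results

The threshold $\kappa_0$ depends on the probability of starting in a small ball, so our bound on it can grow exponentially with the state dimension. We do not determine the smallest sufficient gain on negative errors.

The trapping plants depend on the gain and the basis, and their coefficients vary rapidly. They rule out a general convergence theorem, but do not show how often traps occur in applications. All results concern the nominal problem (1)–(2), and no numerical experiments are reported.

## 6 Conclusion

For on-policy gradient tuning of a linear critic with random restarts, global convergence on all exact problems determines the gain on positive HJB errors within the class $\Psi$. It must be proportional to the reciprocal of the error. With this gain, part of the update telescopes along every trajectory and raises the critic, while the response to negative errors corrects overestimation. A learning rate proportional to an earlier error then gives exponential convergence up to the approximation error. Any other gain in the class lets rapid motions of the state act on the weights, and these can hold the critic at an arbitrarily poor controller.

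## 7 Appendices

**Lemma 7.1.** *Under Assumptions 1 and 3, there is $\sigma>0$ such that $\max_\Omega|w^T\vartheta|\ge\sigma\|w\|$ for all $w$. Moreover, for all $w$ and $j$,*

$$\max_\Omega w^T\vartheta\ge\sigma\|w\|\qquad\text{or}\qquad\int w^T\vartheta\,d\nu_j\le-\sigma\|w\|.$$

*Proof.* It suffices to take $\|w\|=1$. By linear independence and compactness, $\max_\Omega|w^T\vartheta|\ge2c$ for a constant $c>0$. Choose $r_0$ so that $\vartheta$ varies by at most $c$ over distances up to $r_0$, and put $\sigma=c\,p(r_0)/2$.

If $\max_\Omega w^T\vartheta<\sigma$, then $w^T\vartheta(y)\le-2c$ at some $y\in\Omega$. Hence $w^T\vartheta\le-c$ on $\Omega(y,r_0)$, and $\int w^T\vartheta\,d\nu_j\le\sigma-c\,p(r_0)=-\sigma$. ∎

**Lemma 7.2.** *Let Assumptions 1 and 2 hold, and let $\sigma>0$. There is $r_1>0$ with the following property. If $\rho=\|W-W^*\|$, $s\in\{1,-1\}$ and $\max_\Omega s(W-W^*)^T\vartheta\ge\sigma\rho$, then for some $y\in\Omega$,*

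$$-s\,\hat e(z,W)\ge\tfrac12\gamma\sigma\rho-3\varepsilon\qquad\text{on }\Omega(y,2r_1).$$

*Proof.* We first show that $\hat e(\cdot,W)-\hat e(\cdot,W^*)$ is $L\rho$-Lipschitz on $\Omega$, with $L$ independent of $W$. By (5), $\hat e(\cdot,W)$ has Lipschitz constant $O(1+\|W\|)$, which settles the case $\rho\ge1$. For $\rho\le1$, the difference equals

$$\int_0^1(W-W^*)^T\phi\big(z,\hat u(z,W^*+t(W-W^*))\big)\,dt.$$

The map $z\mapsto\phi(z,\hat u(z,W'))$ is Lipschitz uniformly for $\|W'-W^*\|\le1$, so the claim follows.

By (8), $s(W^T\vartheta-V^*)\ge\sigma\rho-\varepsilon/\gamma$ somewhere in $\Omega$. By (7), there is $y$ with $-s\,\hat e(y,W)\ge\gamma\sigma\rho-\varepsilon$. Also

$$|\hat e(z,W)-\hat e(y,W)|\le L\rho\|z-y\|+2\varepsilon.$$

Taking $r_1=\gamma\sigma/(4L)$ completes the proof. ∎

**Lemma 7.3.** *Let Assumption 1 hold, and suppose every point of $\Omega$ can be steered arbitrarily close to every point of $\Omega$. Before each phase, draw $k\ge1$ with probability $2^{-k}$. Apply $k$ independent uniform values from $U$, each for an independent exponential time of mean one. Then Assumption 3 holds.*

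*Proof.* Let $P(z,O)$ be the probability that probing takes $z$ into a nonempty relatively open set $O\subset\Omega$. Piecewise constant inputs are dense in $L^1$, and the end point depends continuously on the input. Hence, for some $k$, the values and durations that steer $z$ into $O$ form a nonempty open set. Thus $P(z,O)>0$.

By Fatou's lemma, $P(\cdot,O)$ is lower semicontinuous, so it has a positive minimum on $\Omega$. Apply this to the sets $\Omega(y_i,r/2)$ of a finite cover of $\Omega$. Every $\Omega(y,r)$ contains one of them. ∎

**Lemma 7.4.** *Let all trajectories below stay in $\Omega$, let the parameter $W$ range over a compact set, and fix a positive discount.*

*(a) Suppose vector fields converge uniformly to a Lipschitz field, and integrands converge uniformly to a continuous function. Then the discounted integrals along trajectories converge, uniformly in the initial state and $W$.*

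*(b) Let $X(z,\varphi,W)$ be Lipschitz and $Y(z,\varphi,W)$ continuous, both of period one in $\varphi$, with averages $\bar X$ and $\bar Y$. Let $\dot z=X(z,\varphi,W)$ and $\dot\varphi=\varpi$. As $\varpi\to\infty$, the discounted integral of $Y$ converges to that of $\bar Y$ along $\dot{\bar z}=\bar X(\bar z,W)$, $\bar z(0)=z(0)$. The convergence is uniform in $z(0)$, $\varphi(0)$ and $W$.*

*Proof.* The integrands are bounded, so it suffices to work on a bounded time interval. Part (a) then follows from Gronwall's inequality and uniform continuity.

For (b), divide the interval into periods of length $1/\varpi$. On each period, the state and the discount weight change by $O(1/\varpi)$. By uniform continuity, the time integrals of $X-\bar X$ and the discounted integrals of $Y-\bar Y$, evaluated along $z(t)$, tend to zero uniformly. Gronwall's inequality gives $z-\bar z\to0$ uniformly, and the assertion follows. ∎
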